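# Limits of Black-Box Evaluation in Extended Distributed Learning Automata

Claude

*Autonomous unpublished manuscript*

### Worst-Case Bounds for All Fixed-Rate and All Monotone Reward Rules

**Abstract.** Extended distributed learning automata (eDLA) search a stochastic graph by sampling a path and reinforcing it if its total weight passes a test. We determine how much a better test can achieve in the worst case, when the automata start from uniform probabilities and use the reward-inaction scheme with a shared learning rate. The test may depend on the whole history and even on the true weight distributions. We consider two classes: arbitrary tests with a fixed rate, and monotone tests, such as thresholds, with adaptively chosen rates. For each class and each $\varepsilon>0$ we construct acyclic graphs on which every member of the class converges to the shortest path with probability at most $q(0)^{1-\varepsilon}$. Here $q(0)$ is the probability of drawing that path in the first run, and it is exponentially small in the size of the graph. The exponent is optimal, because a test that ignores the weights achieves exactly $q(0)$. The barrier disappears if both restrictions are dropped. On every acyclic graph with bounded weights and distinct expected path weights, a non-monotone test with varying rates, given the mean weights and the state of the automata, can force almost sure convergence to the shortest path.

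## 1 Introduction

A single learning automaton with the linear reward-inaction scheme $L_{R-I}$ is $\epsilon$-optimal: with a small enough learning rate it finds its best action with probability close to one [2]. Networks of automata are more delicate. Thathachar and Ramakrishnan obtained $\epsilon$-optimality for trees by coupling the rates of different levels [3]. For fixed rates, Thathachar and Phansalkar proved local convergence results [4]. Beigy and Meybodi applied networks of automata to stochastic shortest paths, rewarding a path when its weight is below a dynamic threshold [5].

Mollakhalili Meybodi and Meybodi generalized this network to the eDLA [1]. Their Theorem 1 asserts convergence to the optimal sub-graph with probability arbitrarily close to one. Their Theorem 2 asserts that, at high accuracy, the eDLA needs fewer samples than standard sampling. They also propose a variance-aware threshold, designed under the requirement that the graph remain a black box, of which only the total weight of each sample is observed. This raises the question of how good the best test under that requirement can be.

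We answer the question for shortest paths. A rule that chooses the tests and the shared learning rate will be called an *evaluator*. Table 1 summarizes the results.

**Table 1.** Best achievable probability of converging to the shortest path

| | Fixed rate | Adaptive rates |
|---|---|---|
| **Monotone tests** | $q(0)^{1-o(1)}$ in the worst case | $q(0)^{1-o(1)}$ in the worst case |
| **Arbitrary tests** | $q(0)^{1-o(1)}$ in the worst case | $1$, under the hypotheses of Theorem 2 |

In particular, the two theorems of [1] do not hold for all graphs, and no other threshold repairs them. In our main example the optimal path has minimum weight in every realization, so the failure is not caused by a difference between means and quantiles.

The closest earlier work concerns a fixed reward rule. The mean motion of $L_{R-I}$ is a replicator equation [4, 6], and such equations can converge before a rarely visited node has learned its best action [7]. Our graphs use this known effect. However, the differential equation describes only $O(1/a)$ runs at rate $a$. An evaluator can reverse the motion, wait indefinitely and exploit fluctuations, and Theorem 2 shows that departures from the equation can be decisive. We therefore construct exact supermartingales, in the tradition of the super-regular functions of [8, 9], which work for all evaluators of a class at once.

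Other related results are positive or concern other learners. Additive reinforcement finds shortest paths of deterministic length under any strictly decreasing reward [10]. Steering has been studied for no-regret learners through payments [11], and for continuous-time regularized learners through an opponent's strategy [12]. We know of no earlier bound for networks of automata that holds for all history-dependent tests and all times.

Section 2 recalls the model. Section 3 defines evaluators and the hard graphs. Section 4 proves the two theorems, Section 5 works out examples, and Section 6 concludes.

## 2 Stochastic Graph, Learning Automata and eDLA

### 2.1 Stochastic Graph

Graphs are finite, directed and acyclic, with a source and a destination. A *path* always joins the source to the destination, and every node lies on a path. An edge $e$ goes from its tail $e^-$ to its head $e^+$. Edge weights are positive, have finite means $\mu_e$, and are independent across edges and samples. A path is *optimal* if its expected weight is minimum.

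We allow parallel edges for convenience. They can be subdivided, since an automaton with one action has no effect.

### 2.2 The eDLA for Shortest Paths

Each node other than the destination carries an automaton whose actions are the outgoing edges. The *state* $p=(p_e)$ lists the action probabilities. Unless stated otherwise, each automaton starts from the uniform distribution.

In run $k=0,1,\dots$ the source fires first, and each chosen edge fires the automaton at its head. This produces a path $\Pi_k$ with sampled total weight $W_k$. No action needs to be disabled, because there are no cycles. A penalty leaves the state unchanged. A reward with rate $a\in(0,1)$ applies

$$p_e\leftarrow(1-a)p_e+a\,\mathbf 1[e\in\Pi_k]\qquad\text{for all }e\text{ with }e^-\text{ on }\Pi_k.\tag{1}$$

All probabilities remain positive. For a distinguished path $\pi^*$ we write $q(k)=\prod_{e\in\pi^*}p_e(k)$ for the probability of drawing it in run $k$.

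## 3 Black-Box Evaluators and Decoy Graphs

### 3.1 Evaluators

Before run $k$, an **evaluator** chooses a rate $a_k\in(0,1)$ and a measurable function $f_k:(0,\infty)\to[0,1]$. The run is rewarded, at rate $a_k$, with probability $f_k(W_k)$. The choice may depend on the graph, the weight distributions, all earlier paths, weights and states, and private randomness. We write $\mathcal F_k$ for this information, including $(a_k,f_k)$. The only restriction is that the current run is seen through its total weight.

An evaluator is **fixed-rate** if all $a_k$ equal one constant $a$. It is **monotone** if every $f_k$ is non-increasing. The dynamic and variance-aware thresholds of [1] have both properties.

The following lemma gives the baseline for comparison.

**Lemma 1.** *Suppose that every run is rewarded. Then any product of probabilities of edges with distinct tails is a martingale. If the rate is fixed, then $q(k)$ tends to $0$ or $1$ almost surely, and $\Pr[q(k)\to1]=q(0)$.*

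*Proof.* Let all automata draw actions independently, and reveal the draws in topological order. Whether $e^-$ is visited depends only on earlier draws. Given these draws, the new value of $p_e$ has mean $p_e$. Conditioning successively proves the first claim.

If $\pi^*$ is drawn, $q$ increases by at least $aq\sum_{e\in\pi^*}(1-p_e)\ge aq(1-q)$. The conditional variance of an increment is therefore at least $a^2q^3(1-q)^2$. A bounded martingale converges and has summable conditional variances, so the limit is $0$ or $1$. Its mean is $q(0)$. ∎

### 3.2 Decoy Graphs

A *block* with parameters $(\ell,m)$ has an entrance, a middle node and an exit. Its edges are:

- $\ell-1$ **decoy** edges from the entrance to the exit;
- one edge of constant weight $1$ from the entrance to the middle node;
- one **good** edge and $m-1$ **bad** edges from the middle node to the exit.

A route through the block is accordingly decoy, good or bad. Its total weight has law $\nu_D$, $\nu_G$ or $\nu_B$, with distribution function $F_D$, $F_G$ or $F_B$. The graph $G_L(\ell,m)$ consists of $L$ blocks in series, and $\pi^*$ takes the good route in every block.

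For an integer $r\ge2$ we consider the *mixture condition*

$$\nu_D=\tfrac1r\nu_G+\tfrac{r-1}r\nu_B\tag{2}$$

and the *order condition*

$$F_G\ge F_B,\qquad F_D\ge\tfrac1rF_G+\tfrac{r-1}rF_B.\tag{3}$$

Both hold in the **two-valued example**. There the good route weighs $2$, a bad route weighs $M>2$, and a decoy weighs $2$ with probability $1/r$ and $M$ otherwise. In this example $\pi^*$ is the unique optimal path.

## 4 Asymptotic Behavior of the eDLA under Black-Box Evaluation

**Theorem 1.** *Let $r,n\ge2$ and $L\ge1$ be integers, and put $\delta=43r^2/n$. Assume one of the following.*

*(i) The evaluator is fixed-rate, the graph is $G_L(4r,n)$, and (2) holds.*

*(ii) The evaluator is monotone, the graph is $G_L(n,4r)$, and (3) holds.*

*Then, for every finite stopping time $\tau$ and every $P_s\in(0,1)$,*

$$E[q(\tau)]\le\delta^L,\qquad \Pr\Big[\sup_kq(k)\ge P_s\Big]\le\frac{\delta^L}{P_s},\qquad \Pr[q(k)\to1]\le\delta^L.$$

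In both cases $q(0)=(4rn)^{-L}$. Hence $\delta^L\le q(0)^{1-\varepsilon}$ for all $L$ once $n$ is large in terms of $r$ and $\varepsilon$. For $L=1$ and $r=2$ the bound equals $1376\,q(0)$, which is within a constant factor of Lemma 1.

*Proof.* The proof has three stages. The first two construct a potential for one block, in cases (i) and (ii) respectively. The third shows that the potentials of different blocks can be multiplied. We may assume $\delta<1$.

In a block, let $z$ be the total probability of the decoys, let $x=1-z$, and let $y$ be the probability of the good edge. Put $\bar a=1-a$. A reward moves $(z,y)$ as follows.

| Route | Probability | New value of $(z,y)$ |
|---|---|---|
| $D$ | $z$ | $(z+ax,\ y)$ |
| $G$ | $xy$ | $(\bar az,\ \bar ay+a)$ |
| $B$ | $x(1-y)$ | $(\bar az,\ \bar ay)$ |

For a function $U$ on $(0,1)^2$, let $\Delta_DU$, $\Delta_GU$ and $\Delta_BU$ be the corresponding increments. Define

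$$\mathcal LU=\tfrac1r\,z\,\Delta_DU+xy\,\Delta_GU,\qquad \mathcal HU=\tfrac{r-1}r\,z\,\Delta_DU+x(1-y)\,\Delta_BU.$$

In the two-valued example these are the expected increments when only light routes, or only heavy routes, are rewarded.

**Stage 1: fixed rate.** Under (2), the mean motion for any test is a multiple of the field $\dot z=xz(1/r-y)$, $\dot y=xy(1-y)$. This field conserves $y(1-y)^{r-1}/z^r$. Our potential is a concave function of that quantity, with a correction that matters when $z$ is of order $a$ or smaller. Put

$$h=r-1,\qquad\beta=4r^2a,\qquad c=\frac1{16r^2},\qquad\xi=\frac z{1-y},$$

$$\Psi=\frac yz\left(\frac{1+\beta}{\xi+\beta}\right)^{h},\qquad\Gamma(\psi)=\frac{2\psi}{\psi+c}.$$

**Lemma 2.** *Let $\Phi=\min\{1,\Gamma(\Psi)\}$ if $y\le1/(2r)$, and $\Phi=1$ otherwise. Then $xy\le\Phi\le1$, $\mathcal L\Phi\le0$ and $\mathcal H\Phi\le0$. In case (i) the initial value of $\Phi$ is at most $\delta$.*

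*Proof.* Since $\xi\le1/(1-y)$, for $y\le1/(2r)$ we have

$$\left(\frac{1+\beta}{\xi+\beta}\right)^h\ge(1-y)^h\ge\frac12,\qquad\text{and so}\qquad\Psi\ge\frac y{2z}.\tag{4}$$

Together with $\Gamma(\psi)\ge\min\{1,\psi/c\}$, this gives $\Phi\ge y\ge xy$.

Since $\xi\ge z$, we also have $\Psi\le y/z^r$. Initially $y=1/n\le1/(2r)$ and $z^r=(1-\frac1{4r})^r\ge\frac34$. Thus initially $\Phi\le2\Psi/c\le128r^2/(3n)\le\delta$.

The two drift inequalities are trivial where $\Phi=1$. Assume therefore that $y\le1/(2r)$ and $\Psi<c$, so that $\Phi=\Gamma(\Psi)$.

At each of the three successor states, $\Phi\le\Gamma(\Psi)$. For $D$ and $B$ this holds because $y$ does not increase. The move $G$ leaves $\xi$ unchanged. If it takes $y$ above $1/(2r)$, the first part of (4) shows that the new $\Psi$ is at least $1/(4r)\ge c$, so the new $\Gamma(\Psi)$ is at least $1$. It therefore suffices to prove the inequalities for $\Gamma(\Psi)$.

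Let $\phi=\Psi/(\Psi+c)$. If a move multiplies $\Psi$ by $\rho$, then

$$\frac{\Gamma(\rho\Psi)-\Gamma(\Psi)}{2\phi(1-\phi)}=\frac{\rho-1}{1+\phi(\rho-1)}\le\rho-1.\tag{5}$$

Introduce

$$\eta=\frac{ax}z,\qquad\omega=\frac a{1-\bar ay},\qquad\zeta=\frac\beta\xi,\qquad R=1+\zeta-h\omega.$$

Then $a\le\omega\le a/(1-y)\le2a$, and consequently

$$r\eta+h\omega\le\frac{ra(x+2z)}z\le\frac{2ra}z\le\frac\zeta r.\tag{6}$$

*The move $D$* multiplies both $z$ and $\xi$ by $1+\eta$. Hence

$$\frac1{\rho_D}=(1+\eta)\Big(1+\frac\eta{1+\zeta}\Big)^h\ge1+N\eta,\qquad N=\frac{r+\zeta}{1+\zeta}.$$

We have $r/N=1+h\zeta/(r+\zeta)\le1+\zeta-\zeta/r$. By (6), $0<r/N+r\eta\le R$. Therefore

$$\frac zr(1-\rho_D)\ge\frac{ax}{r/N+r\eta}\ge\frac{ax}R.\tag{7}$$

*The move $B$* preserves $y/z$ and multiplies $\xi$ by $1-\omega$. By Bernoulli's inequality,

$$\frac1{\rho_B}=\Big(1-\frac\omega{1+\zeta}\Big)^h\ge\frac R{1+\zeta}.$$

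Thus $\rho_B-1\le h\omega/R$, and

$$x(1-y)(\rho_B-1)\le h\,\frac{ax}R.\tag{8}$$

*The move $G$* has $\rho_G=1+a/(\bar ay)$. By (4), $\phi\ge\Psi/(2c)\ge4r^2y/z$, so $\phi a/y\ge\beta/z\ge\zeta$. Since $a\le h\omega$,

$$xy\,\frac{\rho_G-1}{1+\phi(\rho_G-1)}=\frac{ax}{1-a+\phi a/y}\le\frac{ax}R.\tag{9}$$

By (5), inequalities (7) and (9) give $\mathcal L\Gamma(\Psi)\le0$, while (7) and (8) give $\mathcal H\Gamma(\Psi)\le0$. ∎

**Stage 2: monotone tests.** Now the potential must not depend on the rate. We let the fluctuations of $z$ pay for those of $y$, as in Burkholder's method for subordinate martingales [13].

**Lemma 3.** *Let $V=1-z^2+(y-\frac1{4r})^2$ and $\Phi=\min\{1,16r^2V\}$. Then $xy\le\Phi\le1$, and for every $a\in(0,1)$,*

$$\Delta_D\Phi\le0,\qquad\mathcal L\Phi\le0,\qquad(\mathcal L+\mathcal H)\Phi\le0.$$

*In case (ii) the initial value of $\Phi$ is at most $\delta$.*

*Proof.* We have $V\ge1-z^2\ge x$, and $V$ decreases in $z$. This gives $\Phi\ge xy$ and $\Delta_D\Phi\le0$. Initially $x=1/n$ and $y=1/(4r)$, so $\Phi\le32r^2/n$.

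For the other two inequalities it suffices to treat $V$ at states where $16r^2V<1$. At such states $y<1/(2r)$ and $z^2>1/2$.

The operator $\mathcal L+\mathcal H$ gives the expected increment when every route is rewarded. The increments of $z$ and $y$ then have mean zero and variances $a^2xz$ and $a^2xy(1-y)$. Hence

$$(\mathcal L+\mathcal H)V=a^2x\big(y(1-y)-z\big)\le0.$$

Next, $\Delta_DV\le-2axz$ and

$$\Delta_GV\le2az^2+2ay(1-y)+a^2(1-y)^2\le2az^2+a.$$

It follows that

$$\mathcal LV\le ax\big(y-2z^2(\tfrac1r-y)\big)\le ax\big(2y-\tfrac1r\big)\le0.\qquad∎$$

**Stage 3: blocks in series.** Let $\Phi_j(k)$ be the potential of block $j$ before run $k$. We take it from Lemma 2 in case (i) and from Lemma 3 in case (ii).

**Lemma 4.** *For every constant $b\ge0$, the product $\prod_{j=1}^L(b+\Phi_j(k))$ is a supermartingale.*

*Proof.* Condition on $\mathcal F_k$ and put $U_j=b+\Phi_j(k)$. Let $X_j$ be the sampled weight in block $j$, and let $U_j'$ be the value that $U_j$ would take after a reward. The pairs $(X_j,U_j')$ are independent.

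Call a measurable function $g$ with values in $[0,1]$ *admissible* always in case (i), and when it is non-increasing in case (ii). Let $d_D,d_G,d_B$ be its integrals against $\nu_D,\nu_G,\nu_B$. Then

$$E[g(X_j)(U_j'-U_j)]=d_G\,\mathcal L\Phi+d_B\,\mathcal H\Phi+\big(d_D-\tfrac1rd_G-\tfrac{r-1}rd_B\big)z\,\Delta_D\Phi.\tag{10}$$

In case (i) the last term vanishes, so (10) is non-positive by Lemma 2. In case (ii), condition (3) makes the last bracket non-negative and gives $d_G\ge d_B$. The first two terms equal $(d_G-d_B)\mathcal L\Phi+d_B(\mathcal L+\mathcal H)\Phi$, so (10) is non-positive by Lemma 3.

Given the pairs of all blocks other than $j$, the function $w\mapsto f_k(w+\sum_{i\ne j}X_i)$ is admissible. All factors are non-negative, so we may replace the $U_j'$ by $U_j$ one at a time:

$$E\Big[f_k(W_k)\prod_jU_j'\Big]\le E[f_k(W_k)]\prod_jU_j.$$

A penalty leaves the product unchanged, and the lemma follows. ∎

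Take $b=0$. The process $\prod_j\Phi_j(k)$ is a non-negative supermartingale. It dominates $q(k)=\prod_jx_jy_j$, and its initial value is at most $\delta^L$. Optional stopping and the maximal inequality give the first two claims. Letting $P_s\uparrow1$ gives the third. This proves Theorem 1. ∎

The next theorem shows that a restriction on the evaluator is necessary. It is an existence statement: its evaluator knows the mean weights, and we give no bound on its running time.

**Theorem 2.** *Consider an acyclic graph with bounded weights in which distinct paths have distinct expected weights, and let $\pi^*$ be optimal. From every state with positive probabilities, some evaluator achieves $q(k)\to1$ almost surely. This evaluator uses the mean weights, a bound on the weights and the observed paths and states. It varies the rate and uses non-monotone tests.*

Parallel edges with the same law can be merged by adding their probabilities, and this preserves (1). So Theorem 2 applies to both one-block graphs of Theorem 1 in the two-valued example.

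*Proof.* We first show that the evaluator can follow the mean motion in either direction. We then use this to install the edges of $\pi^*$ one at a time, and finally repeat the procedure until it succeeds.

For a fixed test $f$, the expected increment of the state is $aY_f(p)$. The vector field $Y_f$ is polynomial, and its $e$-coordinate is at most $p_e$ in absolute value. Its flow therefore keeps all probabilities positive. The following approximation is standard [4, 6].

**Lemma 5.** *Fix a positive state, a test $f$, a time $T$ and $\gamma>0$. For all small $a$, the following holds with probability at least $1-\gamma$. After $\lfloor T/a\rfloor$ runs, every coordinate is within a factor $1\pm\gamma$ of the solution of $\dot p=Y_f(p)$ at time $T$.*

*Proof.* The process is the Euler scheme for this equation, perturbed by martingale differences of size $O(a)$. By Doob's inequality, the largest partial sum of these differences has second moment $O(aT)$. By Gronwall's inequality, the error tends to zero in probability as $a\to0$. The coordinates of the solution are positive, so the relative error also tends to zero. ∎

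Rescale the weights so that every path weighs at most $1$. In state $p$, let $u(v)$ be the probability of visiting $v$, and let $J(v)$ be the expected weight from $v$ to the destination. Put

$$A_g=\mu_g+J(g^+)-J(g^-)\in[-1,1]$$

for each edge $g$. The tests $f(w)=1-w$ and $f(w)=w$ give the flows

$$\dot p_g=-\sigma\,u(g^-)\,p_gA_g,\tag{11}$$

with $\sigma=1$ and $\sigma=-1$ respectively. Along (11),

$$\sigma\dot J(v)=-u(v)\sum_{g^-=v}p_gA_g^2+\sum_{g^-=v}p_g\,\sigma\dot J(g^+).$$

By backward induction from the destination, $\sigma J(v)$ is non-increasing for every $v$.

Write $\pi^*=e_1\cdots e_I$ and $Q_i=p_{e_1}\cdots p_{e_i}$, with $Q_0=1$.

**Lemma 6.** *Let $\gamma>0$ and $1\le i\le I$. From a positive state with $Q_{i-1}\ge1-\gamma$, there is a procedure of almost surely finite length that ends with $Q_i\ge1-\gamma$ with probability at least $1-2\gamma$.*

*Proof.* A *deviation* from a path $\pi$ is an edge outside $\pi$ whose tail is on $\pi$. Let $p^\pi$ be the state obtained from $p$ by making the automata on $\pi$ follow $\pi$ with certainty. For a deviation $d$, let $\alpha_d$ be the value of $A_d$ at $p^\pi$. Call $p$ *generic* if, for every $\pi$, the numbers $\alpha_d$ are non-zero and pairwise distinct.

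*Step 1: reaching a generic state.* Each $\alpha_d$ is a polynomial in $p$. If all automata are deterministic, $\alpha_d$ is the expected weight of a path that first leaves $\pi$ at $d$, minus that of $\pi$. By hypothesis, every deterministic state is therefore generic.

Reward every run until all nodes have been visited. In the $j$-th of these runs, use an independent rate uniform on $(0,2^{-j})$. Each probability stays above a fixed positive multiple of its starting value, so the step ends almost surely.

For a fixed finite sequence of paths covering all nodes, the resulting values $\alpha_d$ and $\alpha_d-\alpha_{d'}$ are polynomials in the rates. They are non-zero when all rates equal $1$, since the resulting state is then deterministic. So they vanish only on a null set. There are countably many sequences, and hence the state $p$ at the end of the step is almost surely generic.

*Step 2: a large step.* Reward the next run with rate $1-\epsilon$, and call its path $\pi$. By Lemma 1 and optional stopping, $\pi$ begins with $e_1\cdots e_{i-1}$ with probability at least $1-\gamma$. If it does not, end the procedure.

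Fix $p$ and such a $\pi$. We show that the evaluator can reach $Q_i=1-o(1)$ as $\epsilon\to0$. Here and below, each $o(1)$ estimate holds with probability tending to one. This proves the lemma, because there are finitely many paths and $\epsilon$ may depend on $p$.

If $e_i\in\pi$, then already $Q_i\ge(1-\epsilon)^i$. Otherwise $e=e_i$ is a deviation. Put $\Lambda=\ln(1/\epsilon)$. For positive constants $\lambda_d$, say that the current state has *profile* $(\lambda_d)$ if it equals $p^\pi+o(1)$ and each deviation $d$ has probability $\epsilon^{\lambda_d+o(1)}$. After the large step, all $\lambda_d=1$.

*Step 3: two operations on profiles.*

**Tilt by $\tau\in\mathbb R$.** This replaces each $\lambda_d$ by $\lambda_d+\tau\alpha_d$, provided that all these numbers are positive. Follow (11) with $\sigma=\operatorname{sign}\tau$ for time $|\tau|\Lambda$, using Lemma 5 with accuracy $\epsilon$.

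To check the effect, choose $\kappa>0$ smaller than all old and new exponents. While all deviations have probability at most $\epsilon^\kappa$, nodes off $\pi$ have $u(v)=O(\epsilon^\kappa)$. Their vectors then move by $O(\epsilon^\kappa\Lambda)=o(1)$ in total, and the state remains $p^\pi+o(1)$. Consequently $\frac{d}{dt}\ln p_d=-\sigma\alpha_d+o(1)$ uniformly, and

$$p_d(t)=\epsilon^{\lambda_d+\sigma\alpha_dt/\Lambda+o(1)}.$$

These values stay strictly below $\epsilon^\kappa$, so the estimate holds for the whole interval.

**Cut at $\lambda$ by $K$.** Here $K,\lambda>0$, and $\lambda$ differs from all $\lambda_d$. This adds $K$ to each exponent above $\lambda$ and preserves the others. Reward $N=\lceil K\Lambda/a\rceil$ consecutive runs with rate $a=\epsilon^\lambda$. The operation uses a known cause of failure of $L_{R-I}$: an action whose probability is far below the rate is unlikely to be chosen again [14].

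To check the effect, let $p_g$ denote values at the start of the cut. Each edge probability is a martingale, and its total change has variance at most $Na^2p_g=O(\epsilon^\lambda\Lambda)p_g$. So the state remains $p^\pi+o(1)$. If $\lambda_d<\lambda$, this variance is $o(p_d^2)$, and the exponent is preserved.

If $\lambda_d>\lambda$, the expected number of runs that use $d$ is at most $Np_d=o(1)$. The expected number of runs that leave $\pi$ is at most $N\sum_{d'}p_{d'}=o(N)$, where the sum is over deviations. Hence $p_d$ is multiplied by $(1-a)^{N(1-o(1))}=\epsilon^{K+o(1)}$.

*Step 4: isolating $e$.* Tilt by $1/2$, which gives distinct exponents $1+\alpha_d/2$. Cut just above $\lambda_e$ by $2$, and then tilt by $-1$. The profile is now

$$\lambda_d=1-\tfrac12\alpha_d+2\cdot\mathbf 1[\alpha_d>\alpha_e].$$

Its unique smallest exponent is $\lambda_e\in[\frac12,\frac32]$. Cut just above $\lambda_e$ by $K=4/|\alpha_e|$.

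*Step 5: switching to $e$.* Follow (11) with $\sigma=-\operatorname{sign}\alpha_e$ for time $K\Lambda$, again using Lemma 5. Since $|\frac d{dt}\ln p_d|\le1$, every deviation other than $e$ keeps probability $o(1)$.

Let $e'$ be the edge of $\pi$ with the same tail as $e$. Throughout the flow $u(e^-)=1-o(1)$, and $J(e'^+)$ stays within $o(1)$ of its value at $p^\pi$. Since $\sigma J(e^+)$ is non-increasing,

$$\frac d{dt}\ln\frac{p_e}{p_{e'}}=u(e^-)\,\sigma\big(\mu_{e'}+J(e'^+)-\mu_e-J(e^+)\big)\ge|\alpha_e|-o(1).$$

The logarithm starts at no less than $-(\frac32+o(1))\Lambda$ and gains at least $(4-o(1))\Lambda$. So at the end $p_e=1-o(1)$, and $Q_i=1-o(1)$. ∎

Apply Lemma 6 for $i=1,\dots,I$ with $\gamma=1/(4I)$. This reaches $q\ge3/4$ with probability at least $1/2$. Then reward every run at rate $1/2$ for as long as $q>1/2$. By Lemma 1 and the maximal inequality for $1-q$, this continues forever with probability at least $1/2$, and in that case $q\to1$.

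If either part fails, the state is still positive and the evaluator starts again. Each attempt succeeds with conditional probability at least $1/4$, so almost surely one of them does. This proves Theorem 2. ∎

Condition (2) is an exact linear relation between weight laws. Some relation of this kind is unavoidable in case (i).

**Proposition 1.** *Suppose that the weight law of $\pi^*$ is not a linear combination of the weight laws of the other paths. Then for every $\gamma>0$ some fixed-rate evaluator, depending on these laws, has $\Pr[q(k)\to1]\ge1-\gamma$.*

*Proof.* View the laws as finitely many linear functionals on the bounded measurable functions. By linear algebra, some bounded $g$ has mean $1$ on $\pi^*$ and mean $0$ on every other path. Take $f=\frac12+bg$, with $b>0$ small enough that $0\le f\le1$.

The mean motion satisfies $\dot p_e=bq(1-p_e)$ for $e\in\pi^*$, so $q\to1$ along it. By Lemma 5, a small fixed rate reaches $q\ge1-\gamma/2$ with probability at least $1-\gamma/2$. From then on, reward every run and apply Lemma 1. ∎

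## 5 Examples

We apply Theorem 1 to two families of weights. The first shows that even approximate optimization is impossible.

**Corollary 1.** *Take the two-valued example with $n=250r^3$, in either case of Theorem 1.*

*(a) With probability at least $1-e^{-L/(2r)}$, simultaneously for all $k$,*

$$E[W_k\mid\mathcal F_k]\ge(1-2/r)\,ML.$$

*The heaviest path weighs $ML$, and the optimal path weighs $2L$.*

*(b) The probability that $\pi^*$ is drawn at least once in the first $K$ runs is at most $K(5r)^{-L}$.*

*Proof.* Here $\delta=0.172/r$. For $\Phi\in[0,1]$ we have $2^\Phi\le1+\Phi$. Lemma 4 with $b=1$ and the maximal inequality give

$$\Pr\Big[\sup_k\sum_j\Phi_j(k)\ge\frac Lr\Big]\le(1+\delta)^L2^{-L/r}\le e^{-L/(2r)}.$$

Block $j$ contributes weight $M$ with probability $1-z_j/r-x_jy_j\ge1-1/r-\Phi_j$. Summing over $j$ proves (a). For (b), sum the bounds $E[q(k)]\le\delta^L\le(5r)^{-L}$. ∎

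Several conclusions follow.

1. **Solution quality.** The parameters $r$ and $M$ are arbitrary. With high probability the expected weight therefore stays within any prescribed fraction of the worst path forever, while the optimum is smaller by any prescribed factor.

2. **Number of samples.** Sample each edge $\lceil\log_r(|E|/\gamma)\rceil$ times, where $|E|=(n+4r)L$, and choose the path of least empirical weight. This finds $\pi^*$ unless some decoy always returned $2$, which has probability at most $\gamma$. For fixed $r$ and $\gamma$, standard sampling thus needs $O(L\log L)$ samples. The eDLA needs exponentially many runs merely to draw $\pi^*$ with constant probability.

3. **The argument of [1].** Its Lemma 2 uses the claim that an edge of the optimal sub-graph is eventually penalized less often than its competitors. In one block with a threshold between $2$ and $M$, the edge to the middle node is penalized with probability $1-y$, and a decoy with probability $1-1/r$. The claim fails whenever $y<1/r$.

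4. **Exponential weights.** Let each route weigh $1$ plus an exponential variable, with parameters satisfying
$$\theta_G>\theta_D>\tfrac1r\theta_G+\tfrac{r-1}r\theta_B.$$
Then $\pi^*$ is the unique optimal path, and convexity of $\theta\mapsto e^{-\theta w}$ gives (3). So the failure of monotone evaluators holds on an open set of parameters.

## 6 Conclusion

For the shortest-path eDLA with a shared learning rate, neither fixed-rate nor monotone evaluators can guarantee substantially more than the success probability of a blind guess. This holds however the tests are computed and however long the algorithm runs. On acyclic graphs with bounded weights and distinct expected path weights, an informed evaluator can always succeed by varying the rate and sometimes favoring heavier samples. An algorithm that keeps a threshold test and is $\epsilon$-optimal on all graphs must therefore change another part of the design, such as the update rule or the sharing of the rate.
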